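# Momentum Decoding: The Power and Limits of Adaptivity after Exact Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive variants of Muon take their scaling information either from raw gradients or from the orthogonalized momentum. Zhang and Yu observed that NorMuon's statistic of the latter becomes constant under exact orthogonalization, and concluded that adaptivity should be decoupled from orthogonalization. We study whether this conclusion holds for every method that sees only the exact polar factors of the momentum. For smooth convex objectives it does not. For any fixed momentum coefficient $\beta\in[1/\sqrt2,1)$, polar factors alone suffice to reach accuracy $\epsilon$ on $m\times n$ matrices in $\operatorname{poly}(mn,\log(1/\epsilon))$ steps. The condition number enters only through its logarithm. For nonsmooth convex objectives the answer depends on the momentum window $1/(1-\beta)$. If the window is shorter than $\min(m,n)$, no such method converges on all objectives, however long it runs. A window of $2(m+n)+1$ makes every accuracy attainable, and a window of $2mn+6$ restores the polynomial bound. For layers of bounded aspect ratio, the critical window is therefore of the order of the layer width.

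## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum, which keeps the singular vectors and discards the singular values. Its adaptive variants differ in where they obtain their scaling information. NorMuon (Li et al., 2026) reads it from the polar factors, whereas DGA-Muon (Zhang and Yu, 2026) reads it from the raw gradients.

One line of theoretical work analyzes particular update rules. Pethick et al. (2025) interpret orthogonalization as linear optimization over a spectral-norm ball, and Zhang and Lin (2026) give matching upper and lower bounds for NorMuon in the deterministic setting. These rates are polynomial in $1/\epsilon$. Nonsmooth counterexamples are known for sign descent (Karimireddy et al., 2019) and for Muon (Lai et al., 2026), but they concern specific iterations. Another line studies optimization from partial gradient information. Polynomial complexity in the dimension and $\log(1/\epsilon)$ is attainable when the algorithm may choose which bits or directional signs of the gradient to inspect (Karabag et al., 2021; Basu et al., 2023). For coordinate signs, Anikin et al. (2026) identify classes of objectives that box splitting solves. A method that sees only Muon's output cannot choose what is measured, and it never observes a magnitude.

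Zhang and Yu (2026) show that exact orthogonalization makes NorMuon's row scales identical on square and wide matrices. Better orthogonalization thus leaves less adaptivity, which they call the Orthogonalization–Adaptivity Paradox. Their remedy is to compute the scales from raw gradients. Their argument examines one statistic of the polar factors, and it leaves a more basic question open: **does exact orthogonalization of the momentum destroy information that an optimizer needs?**

In this work, we answer this question for convex objectives. Call a method *coupled* if it sees nothing but the polar factors of Muon's momentum. On smooth objectives, a coupled method can match the oracle complexity of cutting-plane methods up to a polynomial (Theorem 2). This holds at the usual value $\beta=0.95$, for every shape, and without rank or genericity assumptions. To our knowledge, it is the first guarantee of this kind for orthogonalized momentum.

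On nonsmooth objectives, the loss of information is real. For $\beta=0.95$ and matrices of size at least $21\times21$, we construct two objectives with distant minimizers that produce identical polar factors along every trajectory (Theorem 1). No rule built on these factors can solve both. The obstruction disappears once the momentum window is of order $m+n$ (Theorem 3).

The main idea behind the positive results is that polar factors are subgradients of the nuclear norm. Steering the momentum along a line segment lets us integrate them, and this turns directions into linear measurements of gradients. We combine this idea with several established tools:

- greedy expansions in a non-integer base (Rényi, 1957);
- integration of subgradients (Rockafellar, 1970);
- cutting-plane certificates (Papadimitriou and Roughgarden, 2008; Nemirovski et al., 2010);
- near-linearity of convex functions at random points (Lee et al., 2018);
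- a determinant potential from linear bandits (Dani et al., 2008).

All results count gradient evaluations, with noiseless gradients and unrestricted computation. Our polynomial has high degree, and the algorithm is not intended for practical training.

## 2 Preliminaries: Muon and Coupled Methods

In this section, we fix the model and notation. Throughout, $d=mn$ and $r=\min(m,n)$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

**Muon.** For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{Orth}(M)=UV^\top$. Starting from $M_0=0$, Muon computes
$$M_t=\beta M_{t-1}+(1-\beta)\,G(W_t),\qquad O_t=\operatorname{Orth}(M_t),$$
where $G(W)$ is a gradient or subgradient of the objective $f$. We call $\omega=1/(1-\beta)$ the *momentum window*.

**Coupled methods.** A coupled method chooses each iterate, and its final output, as an arbitrary randomized function of the polar factors observed so far. It knows $\beta$ and the constants below. It cannot change $\beta$, reset the buffer, or observe losses. Muon and NorMuon are coupled, and DGA-Muon is not. The goal is to output $W$ with $\|W\|_2\le R$ and $f(W)-f^\star\le\epsilon$, where $f^\star$ is the minimum over this ball. This includes unconstrained problems with a minimizer in the ball.

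**Assumptions.** We use the following conditions on the ball.

- **(A1)** $f$ is convex. The subgradient $G(W)$ depends only on $W$, and $\|G(W)\|\le G_{\max}$.
- **(A2)** $f$ is differentiable, and $G=\nabla f$ is $L$-Lipschitz.

The *smooth case* assumes both. The *nonsmooth case* assumes only (A1).

**Normalization.** Let $\Gamma=\sqrt r\,RG_{\max}+rLR^2$, with the second term omitted in the nonsmooth case. From Section 3.2 until the final theorems, we substitute $W=\sqrt r\,Rx$ and divide $f$ and $\epsilon$ by $\Gamma$. This does not change the polar factors. The feasible set becomes
$$\mathcal B=\{x:\|x\|_2\le1/\sqrt r\},$$
which lies in the Euclidean unit ball of $\mathbb R^d$. We then have $\|G\|\le1$ and, in the smooth case, $L\le1$. We may assume $\epsilon\le1$.

**Answers.** The scaled nuclear norm $N(M)=\max_{U\in\mathcal B}\langle U,M\rangle$ is convex and 1-Lipschitz. A point $U\in\mathcal B$ is a *$\xi$-answer at $M$* if $\langle U,M\rangle\ge N(M)-\xi$. Thus $O_t/\sqrt r$ is a $0$-answer at $M_t$. Moreover,
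$$\text{a }\xi\text{-answer at }M\text{ is a }(\xi+2\|M-M'\|)\text{-answer at }M'.\tag{1}$$

**Convex bodies.** Besides the theorems of Helly and Carathéodory and the minimax theorem, we use two classical facts about a convex body $\mathcal K\subset\mathbb R^D$ with centroid $0$. Every closed half-space containing $0$ contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). Also, $-\mathcal K\subset D\mathcal K$ (Minkowski–Radon).

## 3 On the Information in Orthogonalized Momentum

In this section, we study how the momentum window controls what the polar factors reveal.

### 3.1 The Short-Window Regime

Suppose $\omega<r$, and put
$$\rho=\frac{r(1-\beta)-1}{r-1}\in(0,1].$$
We work in the leading $r\times r$ block and pad with zeros. Let $v_1,\dots,v_r\in\mathbb R^{r-1}$ be the unit vertices of a regular simplex, so that $\sum_jv_j=0$ and $\langle v_i,v_j\rangle=-1/(r-1)$ for $i\ne j$. Define
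$$S(v)=\begin{pmatrix}0&v^\top\\ v&\rho I_{r-1}\end{pmatrix},\qquad f_\pm(W)=\max_j\Big\langle S(v_j)\pm\frac\rho2I_r,\;W\Big\rangle .$$
The maximizing indices are the same for both objectives. Let $j(W)$ be the smallest one, and use the subgradients $S(v_{j(W)})\pm\frac\rho2I_r$. Their spectral norms are at most $3$.

Along any sequence of iterates, the two momenta are
$$M_t^\pm=(1-\beta^t)\Big(S(v)\pm\frac\rho2I_r\Big),\qquad v=\sum_jc_jv_j,$$
with the same convex weights $c_j$. The most recent index $j$ has $c_j\ge1-\beta$. Hence
$$\|v\|\ge\langle v,v_j\rangle=\frac{rc_j-1}{r-1}\ge\rho .$$

The eigenvalues of $S(v)$ are $\rho$, with multiplicity $r-2$, and $\frac12\big(\rho\pm\sqrt{\rho^2+4\|v\|^2}\big)$. All have modulus at least $\frac{\sqrt5-1}2\rho>\frac\rho2$. Adding $\pm\frac\rho2I_r$ therefore preserves the eigenvectors and the signs of the eigenvalues. It follows that $\operatorname{Orth}(M_t^+)=\operatorname{Orth}(M_t^-)$.

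To compare the minimizers, bound the maximum over $j$ below by the average:
$$f_\pm(W)\ge\pm\frac\rho2W_{11}+\Big(\rho\pm\frac\rho2\Big)\sum_{i=2}^rW_{ii}.$$
Equality holds for diagonal $W$. Since $|W_{ii}|\le R$ on the ball, the matrix $R\operatorname{Diag}(\mp1,-1,\dots,-1)$ is optimal, and
$$f_\pm(W)-f_\pm^\star\ge\frac\rho2(R\pm W_{11}).$$
The two errors sum to at least $\rho R$. A coupled method has the same output distribution on both objectives, which proves the following theorem.

**Theorem 1 (Impossibility for Short Windows).** *Suppose $1/(1-\beta)<\min(m,n)$. There are two piecewise-linear convex objectives, with subgradients of spectral norm at most $3$, whose momenta have full rank and identical polar factors along every sequence of iterates. After any number of steps, every coupled method has expected error at least $\rho R/2$ on one of them.*

**Remark.** The statistic $\operatorname{diag}(GG^\top)$ used by DGA-Muon on square matrices distinguishes $f_+$ from $f_-$ at the first step. In this regime, raw gradients carry necessary information that no post-processing of polar factors can recover.

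### 3.2 Steering the Momentum

The example works because the buffer cannot hold a balanced average of $r$ gradients. We now describe averages that it can hold.

A *mixture* $\mu$ is a finitely supported probability measure on $\mathcal B$, and $G(\mu)=\mathbb E_{x\sim\mu}G(x)$. We write $\mathbf 1_x$ for a point mass. The gradient evaluated $k$ steps ago occupies *slot* $k$, which has weight $w_k=(1-\beta)\beta^k$.

Suppose $\mu=\sum_{k\ge0}w_k\mathbf 1_{x_k}$. After visiting $x_{K-1},\dots,x_0$ in this order, the buffer is within $2\beta^K$ of $G(\mu)$, whatever it held before. By (1), the observed polar factor gives a $4\beta^K$-answer at $G(\mu)$.

Now reserve finitely many slots, no two adjacent, for prescribed points. Let $\kappa$ be the total weight of the remaining free slots. We want to fill them with $\kappa\tau$, where $\tau$ is a mixture with at most $s$ atoms.

If slot $k$ is free, the free slots from $k$ onward have total weight at least
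$$w_k(1+\beta^2+\beta^4+\cdots)=\frac{w_k}{1-\beta^2}.$$
This is at least $sw_k$ when $\beta^2\ge1-1/s$. Fill the free slots in increasing order. At slot $k$, some atom has at least $w_k$ of its mass unassigned, and we give it the slot. The unassigned mass tends to zero. Without reserved slots, the same argument needs only $\beta\ge1-1/s$.

**Lemma 1 (Steering).** *Let $\tau$ have at most $s$ atoms, and let $\mu=\kappa\tau+\sum_{k\ \mathrm{reserved}}w_k\mathbf 1_{x_k}$. Suppose that $\beta^2\ge1-1/s$, or that no slot is reserved and $\omega\ge s$. Then a coupled method can obtain a $\xi$-answer at $G(\mu)$ in $\lceil\omega\ln(4/\xi)\rceil$ steps.*

### 3.3 The Long-Window Regime

Call a mixture *sparse* if it has at most $2(m+n)+1$ atoms. We show that answers at sparse mixtures determine answers at all mixtures.

Fix a finite set $\mathcal Z\subset\mathcal B$ and consider mixtures on $\mathcal Z$. An *assignment* is a map from $\mathcal Z$ to the Frobenius unit ball, viewed as a possible list of gradients. Suppose a family of assignments has a common $0$-answer at every sparse mixture. We claim that it has one at every mixture $\mu$.

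Take members $F,F'$ of the family. Let $(u,v)$ and $(u',v')$ be pairs of unit singular vectors of $F(\mu)$ and $F'(\mu)$ with positive singular values. By Carathéodory's theorem, some sparse mixture $\mu'$ gives the same mean as $\mu$ to the vector
$$\big(F(z)v,\;F(z)^\top u,\;F'(z)v',\;F'(z)^\top u'\big)\in\mathbb R^{2(m+n)}.$$
The two pairs are therefore singular pairs of $F(\mu')$ and $F'(\mu')$, with the same singular values.

Let $O/\sqrt r$ be the common answer at $\mu'$. A contraction $O$ attaining the nuclear norm of $F(\mu')$ satisfies $u^\top Ov=1$, so $Ov=u$ and $O^\top u=v$. Likewise $Ov'=u'$. Consequently,
$$\langle u,u'\rangle=\langle u,Ov'\rangle=\langle v,v'\rangle .$$
This holds for all such pairs and all members of the family. The correspondence $v\mapsto u$ thus extends to a linear isometry on the span of the right singular vectors. Extending it by zero and dividing by $\sqrt r$ gives a common $0$-answer at $\mu$.

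The claim is stable in the following sense. For each $\zeta>0$ there is $\xi>0$ such that common $\xi$-answers at all sparse mixtures imply a common $\zeta$-answer at every mixture. Otherwise, take counterexamples with $\xi\to0$. By Helly's theorem, each can be reduced to $d+1$ assignments and one mixture. A subsequence converges. The limiting assignments have common $0$-answers at all sparse mixtures, hence also at the limiting mixture. By (1), that answer is a common $\zeta$-answer for all late counterexamples, a contradiction.

When $\omega\ge2(m+n)+1$, Lemma 1 supplies $\xi/2$-answers on a finite set of sparse mixtures that is $\xi/4$-dense among them in $\ell_1$. Consider the family of all assignments consistent with these answers. It contains $G$, and by (1) it has common $\xi$-answers at every sparse mixture.

**Lemma 2 (Sparse Mixtures Suffice).** *Suppose $\omega\ge2(m+n)+1$, and fix a finite $\mathcal Z\subset\mathcal B$ and $\zeta>0$. After a finite number of steps independent of $f$, a coupled method can compute a $\zeta$-answer at $G(\mu)$ for every mixture $\mu$ on $\mathcal Z$.*

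**Summary.** A short window can hide a slope permanently, while a window of order $m+n$ gives access to all mixtures. We next convert answers at mixtures into an optimization method. In the smooth case, Lemma 1 with $s=2$ will be enough.

## 4 Momentum Decoding

In this section, we construct the method, which is summarized in Algorithm 1.

### 4.1 Design Principles: Integration and Calibration

Let $A_0,A_1$ be two buffer states with answers $U_0,U_1$. Placing a point $x$ in a slot of tiny weight $\sigma$ shifts both states by $\sigma g$, where $g$ is the resulting change of gradient in that slot. If $N$ is nearly linear at both states, then
$$\big[N(A_1+\sigma g)-N(A_0+\sigma g)\big]-\big[N(A_1)-N(A_0)\big]\approx\sigma\langle U_1-U_0,g\rangle .$$
Each bracket is an integral of answers along a segment with direction $A_1-A_0$. This direction is unknown, but it does not depend on $x$.

The first principle is to measure each bracket as an affine function of this direction. We then obtain a model of the gradient at every point, with finitely many unknown parameters. The second principle is to calibrate those parameters. We optimize under a guess, and we use a Muon step from the resulting point to cut the set of guesses.

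### 4.2 Formal Justification of the Measurement Property

Let $C,V\in\mathbb R^d$ be unknown, with $\|C\|\le1$ and $\|V\|\le2$. Suppose we can request $\zeta$-answers at $C+\lambda V$ for $\lambda\in[0,1]$, where $146d^2\sqrt\zeta\le1$. We want to express $N(C+V)-N(C)$ in terms of $V$ alone. A Riemann sum would require too many requests, so we choose them adaptively.

Say that a pair $(C',V')$ *fits* $(\lambda,U)$ if $U$ is a $2\zeta$-answer at $C'+\lambda V'$. This is a closed convex condition on the pair. Let $\mathcal K\subset\mathbb R^{2d}$ consist of the pairs with $\|C'\|\le2$ and $\|V'\|\le3$ that fit all observations so far. By (1), $\mathcal K$ always contains the product of the balls of radius $\zeta/4$ around $C$ and $V$.

First request answers $U^0,U^1$ at $\lambda=0,1$, and put $\Delta=U^1-U^0$. Every pair in $\mathcal K$ then satisfies
$$\big|N(C'+V')-N(C')-\langle\Delta,C'\rangle-\langle U^1,V'\rangle\big|\le2\zeta.\tag{2}$$

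Let $(\hat C,\hat V)$ be the centroid of $\mathcal K$, and set $\gamma=72d\sqrt\zeta$ and $\alpha=1/(4d)$. Suppose some $(\hat C+Y,\hat V)\in\mathcal K$ has $|\langle\Delta,Y\rangle|>\gamma$. Consider the two pairs
$$(\hat C,\hat V)\quad\text{and}\quad(\hat C+\alpha Y,\hat V).$$
By (2), their increments $N(C'+\hat V)-N(C')$ differ by more than $18\sqrt\zeta-4\zeta\ge14\sqrt\zeta$.

We claim that at some $\lambda$, no answer is fitted by both pairs. Otherwise, let $q=\lceil\zeta^{-1/2}\rceil$. Choose a common answer at each $\lambda=i/q$, and let $a_i\in[-3,3]$ be its inner product with $\hat V$. For either pair, the function $\psi(\lambda)=N(C'+\lambda\hat V)$ satisfies
$$\frac{a_i}q-2\zeta\le\psi\Big(\frac{i+1}q\Big)-\psi\Big(\frac iq\Big)\le\frac{a_{i+1}}q+2\zeta .$$
Summing over $i$ places both increments in one interval of length at most $6/q+4q\zeta\le14\sqrt\zeta$. This is a contradiction.

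Request an answer at such a $\lambda$. The new set $\mathcal K$ misses one of the two pairs, and therefore misses a closed half-space $\mathcal H$ whose boundary passes through that pair.

If the pair is the centroid, $\mathcal H$ contains at least a $1/e$ fraction of the old volume. Otherwise, take the part of the old body in the parallel half-space through the centroid, and shrink it by the factor $1-\alpha$ toward $(\hat C+Y,\hat V)$. The image lies in both the old body and $\mathcal H$. In either case, the fraction removed is at least $(1-\alpha)^{2d}/e\ge1/(2e)$.

Since $\mathcal K$ retains the small product of balls, this can happen only $O(d\log(1/\zeta))$ times. We thus reach a state in which no such $Y$ exists. Apply the Hahn–Banach theorem to the functional $(Y,0)\mapsto\langle\Delta,Y\rangle$ and the gauge of $\mathcal K-(\hat C,\hat V)$. It gives a vector $Q$ such that, on $\mathcal K$,
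$$-2d\gamma\le\langle\Delta,C'-\hat C\rangle-\langle Q,V'-\hat V\rangle\le\gamma .$$
The lower bound follows from the upper bound by the Minkowski–Radon inclusion. Varying $V'$ in the ball of radius $\zeta/4$ around $V$ gives $\|Q\|\le2(2d+1)\gamma/\zeta\le3/\zeta$.

Define
$$a(V')=\langle\Delta,\hat C\rangle+\langle Q,V'-\hat V\rangle+\langle U^1,V'\rangle .$$
By (2), $a(V)$ is within $2d\gamma+2\zeta$ of the true increment. We have proved the following lemma.

**Lemma 3 (Chord Measurement).** *With $O(d\log(1/\zeta))$ requests, one can compute an affine function $a$ such that*
$$\big|a(V)-\big(N(C+V)-N(C)\big)\big|\le146d^2\sqrt\zeta,$$
*and $|a(V')|\le21/\zeta$ whenever $\|V'\|\le2$.*

### 4.3 Additional Design Considerations

**Certificates.** Since losses are not observed, we use cutting planes in the following standard form.

**Lemma 4 (Cutting-Plane Certificate).** *Let $\mathcal K\subset\mathbb R^D$ be a convex body and let $0<\delta\le H$. Suppose each proposed $z\in\mathcal K$ is met with an affine function $a_z$ satisfying $a_z(z)\le\delta_0$ and $|a_z|\le H$ on $\mathcal K$. After $O(D\log(2H/\delta))$ proposals, one can find a convex combination of at most $D+2$ responses that is at most $\delta_0+\delta$ throughout $\mathcal K$.*

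*Proof.* Propose the centroid $z$ of the current set, and keep the part where $a_z\ge a_z(z)$. A constant response is already a certificate. Any other response removes at least a $1/e$ fraction of the volume.

If all responses exceed $\delta_0+\delta$ at some $y\in\mathcal K$, then the set $y+\frac\delta{2H}(\mathcal K-y)$ survives every cut. Its volume rules this out after the stated number of proposals. The minimax theorem gives a suitable convex combination, and Carathéodory's theorem reduces it to $D+2$ terms. ∎

**New directions.** For a list of vectors $v_i$, define the ellipsoid
$$\mathcal E(v_1,\dots,v_k)=\Big\{v:\;v^\top\Big(\delta^2I+\sum_iv_iv_i^\top\Big)^{-1}v\le1\Big\}.$$
Its elements are the vectors $\sum_ic_iv_i+\delta u$ with $\|c\|^2+\|u\|^2\le1$. Appending a vector outside the ellipsoid at least doubles the determinant of $\delta^2I+\sum_iv_iv_i^\top$. Let $J$ be the largest integer with $2^J\le(1+4J/\delta^2)^d$, so that $J=O(d\log(2d/\delta))$.

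**Lemma 5 (Few New Directions).** *If $\|v_i\|\le2$ and $v_i\notin\mathcal E(v_1,\dots,v_{i-1})$ for $i=1,\dots,k$, then $k\le J$.*

**Parameters.** Choose $\delta$ with $27\sqrt J\,\delta\le\epsilon^2/8$ and $\log(1/\delta)=O(\log(2d/\epsilon))$. Let $\mathcal Z\subset\mathcal B$ be a $\delta$-net containing $0$, of size at most $(3/\delta)^d$. Write $[x]$ for a nearest net point, and put
$$G[x]=G([x]),\qquad g_x=G[x]-G(0).$$
We use a step size $\eta$ and a finite set $\mathcal T$ of *target* mixtures on $\mathcal Z$.

- In the smooth case, $\eta=\epsilon/4$ and $\mathcal T$ consists of the point masses. The target of a mixture $\nu$ with mean $\bar x$ is $\mathbf 1_{[\bar x]}$.
- In the nonsmooth case, $\eta=1$ and $\mathcal T$ consists of the mixtures with at most $d+2$ atoms and weights in multiples of $1/\lceil(d+2)/\delta\rceil$. For $\nu$ with at most $d+2$ atoms, its target is obtained by moving each atom $x$ to $[x]$ and rounding the weights, with $\ell_1$ error at most $\delta$.

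For a failure probability $p$, set
$$E=(d+1)J+1,\qquad P=E(d+2)\big(d(J+1)+2\big),\qquad b=\Big\lceil\log_2\frac{4E|\mathcal T|P^2}{\delta p}\Big\rceil .$$

**Random background.** The nuclear norm has kinks at rank-deficient matrices. We avoid them by adding a small random combination of gradients to the buffer. These gradients come from a *pool* of points $z_1,\dots,z_P\in\mathcal Z$, initially all $0$.

Assume $\beta\ge1/\sqrt2$. Let $c$ be the least integer with $\beta^c\le1/2$, so that $c\ge2$ and $\beta^c>1/4$. Let $i_0=\lceil\log_2(1/\delta)\rceil$. Reserve the slots $c(i_0+1),\dots,c(i_0+Pb)$ and divide them into $P$ blocks of $b$ slots. A *background* fills each slot of block $i$ with $z_i$ or $0$, by independent fair coins.

We also reserve the *probe slot* $c(i_0+Pb+2P)$, and denote its weight by $\sigma$. The reserved slots have total weight $1-\kappa\le\delta$, and each background slot has weight at least $2P\sigma$. Set
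$$\zeta=\Big(\frac{\sigma\delta}{146d^2}\Big)^2.$$

Let $A(\tau)$ be the mean gradient of the mixture consisting of $\kappa\tau$, the background, and the point $0$ in the probe slot. Then $\|A(\tau)-G(\tau)\|\le2\delta$. Placing $[x]$ in the probe slot changes $A(\tau)$ to $A(\tau)+\sigma g_x$.

**Gradient model.** The algorithm keeps targets $\tau_0=\mathbf 1_0,\tau_1,\dots,\tau_k$, with $\zeta$-answers $U_j$ at $A(\tau_j)$. Define
$$e_j=U_j-U_0,\qquad \Sigma=\delta^2I+\sum_{j=1}^ke_je_j^\top,\qquad \mathcal X=\mathcal B\cap\big(-U_0+\mathcal E(e_1,\dots,e_k)\big).$$
The set $\mathcal X$ is a convex body. The unknown parameter is $\theta=(G(\tau_0),\dots,G(\tau_k))$. It lies in the product $\Theta$ of $k+1$ unit balls.

For a point $x$ and $1\le j\le k$, apply Lemma 3 with
$$C=A(\tau_0)+\sigma g_x,\qquad V=\kappa(\theta_j-\theta_0).$$
Each request places $(1-\lambda)\tau_0+\lambda\tau_j$ in the free slots. Substituting $V'=\kappa(\theta'_j-\theta'_0)$ into the result gives an affine function $a_{j,x}(\theta')$ on $\Theta$. The model of the gradient at $x$ is
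$$\widehat G_x(\theta')=\Sigma^{-1}\sum_{j=1}^k\phi_{j,x}(\theta')\,e_j,\qquad \phi_{j,x}(\theta')=\frac{a_{j,x}(\theta')-a_{j,0}(\theta')}\sigma+\langle e_j,\theta'_0\rangle .$$
It is a known affine function of $\theta'$.

---

**Algorithm 1: Momentum Decoding**

Repeat steps 1–3 for $E$ epochs.

1. Draw a fresh background from the current pool. Set $k=0$ and obtain a $\zeta$-answer $U_0$ at $A(\tau_0)$.
2. Run Lemma 4 on $\Theta$ with $\delta_0=\delta$. Respond to a proposal $\theta'$ as follows.
   - **(a)** Run Lemma 4 on $\mathcal X$ with $\delta_0=0$. For each proposed $x$, measure $\widehat G_x$ and respond with $y\mapsto\langle\widehat G_x(\theta'),x-y\rangle$. The certificate is a mixture $\nu$ of at most $d+2$ points. Let $\bar x$ be its mean.
   - **(b)** Let $\tau$ be the target of $\nu$. Obtain a $\zeta$-answer $U$ at $A(\tau)$.
   - **(c)** If $-U\notin\mathcal X$, append $(\tau,U)$ to the list, increase $k$, and restart step 2.
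   - **(d)** Otherwise, put $y=(1-\eta)\bar x-\eta U$ and respond with $\theta''\mapsto\mathbb E_{x\sim\nu}\langle\widehat G_x(\theta''),x-y\rangle$.
3. The resulting certificate puts weights $\lambda_i$ on triples $(\nu_i,\bar x_i,y_i)$. Record the *candidate* $\sum_i\lambda_i\bar x_i$. For every atom $x$ of these $\nu_i$, write $[x]$ into an unused position of the pool.

Output a point that lies in the convex hull of every collection of $E-J$ candidates.

---

## 5 Theoretical Analysis

In this section, we prove that Algorithm 1 is correct and bound its number of steps. We write $\|v\|_{\Sigma^{-1}}^2=v^\top\Sigma^{-1}v$ and use the inequalities
$$\Big\|\sum_j\phi_je_j\Big\|_{\Sigma^{-1}}\le\|\phi\|,\qquad \|x-y\|_{\Sigma^{-1}}\le2\quad(x,y\in\mathcal X).\tag{3}$$

We first check that the algorithm is well defined. Since $-U\in\mathcal B$, a restart means that $U-U_0\notin\mathcal E(e_1,\dots,e_k)$. By Lemma 5, an epoch has at most $J$ restarts. It therefore uses at most $(d+2)(d(J+1)+2)$ pool positions, and the pool never overflows.

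By (3) and Lemma 3, all responses are bounded by $H=88\sqrt J/(\sigma\zeta)$. In step 2(d), the point $y$ lies in $\mathcal X$. The inner certificate thus makes the response at most $\delta$ at $\theta'$, as Lemma 4 requires.

Finally, any $d+1$ collections of $E-J$ candidates omit at most $(d+1)J<E$ candidates in total, so they share one. The output exists by Helly's theorem.

We next analyze the background. Put $h=P\sigma$. Call a background *good* if, for every $\tau\in\mathcal T$ and every pool position $i$,
$$N\big(A(\tau)+hg_{z_i}\big)+N\big(A(\tau)-hg_{z_i}\big)-2N\big(A(\tau)\big)\le\sigma\delta.\tag{4}$$

Fix $\tau$ and $i$, and condition on the earlier epochs and on all coins outside block $i$. Then $A(\tau)=A'+tg_{z_i}$, where $A'$ is fixed and $t$ is uniform on $2^b$ values. The weights in the block decrease by a factor of at least two and are all at least $2h$. These values are therefore at least $2h$ apart.

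The function $t\mapsto N(A'+tg_{z_i})$ is convex, with slopes in $[-2,2]$. The left side of (4) equals $h$ times the increase of its secant slope from $[t-h,t]$ to $[t,t+h]$. Its sum over the $2^b$ values of $t$ is thus at most $4h$. By Markov's inequality, (4) fails with probability at most $4P2^{-b}/\delta$. A union bound over epochs, targets and pool positions gives the following lemma.

**Lemma 6 (Good Backgrounds).** *With probability at least $1-p$, all $E$ backgrounds are good.*

The union bound covers every target, so (4) also applies to targets chosen adaptively. From now on, assume that all backgrounds are good.

We now bound the error of the gradient model. Call $x$ *covered* if $g_x\in\mathcal E(g_{z_1},\dots,g_{z_P})$ for the pool at the start of the current epoch. Write $A_j=A(\tau_j)$ and consider
$$D_j(v)=N(A_j+v)-\langle U_j,A_j+v\rangle .$$
This function is convex, nonnegative and 2-Lipschitz, and $D_j(0)\le\zeta\le\sigma\delta/2$. By (4),
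$$D_j(hg_{z_i})+D_j(-hg_{z_i})\le\sigma\delta+2\zeta\le2\sigma\delta .$$
Hence $D_j\le2\sigma\delta$ on the convex hull of the vectors $\pm hg_{z_i}$.

If $x$ is covered, then $\sigma g_x$ is within $\sigma\delta$ of this hull, so $D_j(\sigma g_x)\le4\sigma\delta$. Consequently,
$$N(A_j+\sigma g_x)-N(A_j)-\sigma\langle U_j,g_x\rangle=D_j(\sigma g_x)-D_j(0)\in[-\sigma\delta,\,4\sigma\delta].$$
Subtract the same relation for index $0$. The two chord measurements in $\phi_{j,x}$ each have error at most $\sigma\delta$ at the true parameter $\theta$. Since $\theta_0=G(0)$, we obtain
$$\big|\phi_{j,x}(\theta)-\langle e_j,G[x]\rangle\big|\le7\delta .$$
The definition of $\Sigma$ gives
$$\widehat G_x(\theta)-G[x]=\Sigma^{-1}\Big(\sum_j\big(\phi_{j,x}(\theta)-\langle e_j,G[x]\rangle\big)e_j-\delta^2G[x]\Big).$$
Applying (3) and $\|\delta^2G[x]\|_{\Sigma^{-1}}\le\delta$ yields the next bound.

**Lemma 7 (Gradient Model Error).** *If $x,y\in\mathcal X$ and $x$ is covered, then*
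$$\big|\langle\widehat G_x(\theta)-G[x],\,x-y\rangle\big|\le(14\sqrt J+2)\,\delta .$$

We turn to the point $y$ chosen in step 2(d). Convexity and $\|x-[x]\|\le\delta$ imply
$$\langle G[x],x-y'\rangle\ge f(x)-f(y')-2\delta\qquad(x,y'\in\mathcal B).\tag{5}$$
Let $M=\nabla f(\bar x)$ in the smooth case and $M=\mathbb E_{x\sim\nu}G[x]$ in the nonsmooth case. In both cases $\|M-A(\tau)\|\le3\delta$, so (1) makes $U$ a $7\delta$-answer at $M$. For a minimizer $x^\star\in\mathcal B$, it follows that
$$\langle M,U\rangle\ge-\langle M,x^\star\rangle-7\delta.\tag{6}$$

In the nonsmooth case, $y=-U$. Inequalities (5) and (6) give
$$\mathbb E_\nu\langle G[x],x-y\rangle\ge\mathbb E_\nu\langle G[x],x-x^\star\rangle-7\delta\ge f(\bar x)-f^\star-9\delta .$$

In the smooth case, $\|y-\bar x\|\le2\eta$. Smoothness and (6) give
$$f(\bar x)-f(y)\ge\eta\langle M,\bar x+U\rangle-2\eta^2\ge\eta\big(f(\bar x)-f^\star-7\delta\big)-\frac{\eta\epsilon}2 .$$
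By (5), $\mathbb E_\nu\langle G[x],x-y\rangle\ge f(\bar x)-f(y)-2\delta$. Both cases are therefore covered by one inequality.

**Lemma 8 (Per-Round Progress).** *Every triple $(\nu,\bar x,y)$ produced in step 2(d) satisfies*
$$\mathbb E_{x\sim\nu}\langle G[x],x-y\rangle\ge\eta\Big(f(\bar x)-f^\star-\frac\epsilon2\Big)-9\delta .$$

Call an epoch *clean* if all atoms of the mixtures $\nu_i$ in its final certificate are covered. The certificate holds throughout $\Theta$, and in particular at the true parameter:
$$\sum_i\lambda_i\,\mathbb E_{x\sim\nu_i}\langle\widehat G_x(\theta),x-y_i\rangle\le2\delta .$$
For a clean epoch with candidate $\hat x$, Lemmas 7 and 8 and convexity give
$$\eta\Big(f(\hat x)-f^\star-\frac\epsilon2\Big)\le(13+14\sqrt J)\,\delta\le\frac{\epsilon^2}8\le\frac{\eta\epsilon}2 .$$
The candidate of every clean epoch is thus $\epsilon$-optimal.

From each epoch that is not clean, select one uncovered atom $x$. The vectors selected in earlier epochs are already represented in the pool, so $g_x$ lies outside their ellipsoid. By Lemma 5, at most $J$ epochs are not clean. At least $E-J$ candidates are therefore $\epsilon$-optimal. The output lies in their convex hull, so it is $\epsilon$-optimal too. The algorithm does not need to know which epochs were clean.

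It remains to supply the answers and count the steps. Every request concerns a mixture on $\mathcal Z$. Its free part has at most $2$ atoms in the smooth case and at most $d+3$ in the nonsmooth case. Lemma 1 supplies these answers when $\beta^2\ge1/2$ and when $\omega\ge2d+6$, respectively. If only $\omega\ge2(m+n)+1$ holds, Lemma 2 supplies all of them after finitely many steps.

Return to the original units and define
$$\Lambda=\log\Big(\frac{2d\,\omega}p\max\Big\{1,\frac\Gamma\epsilon\Big\}\Big).$$
Then $J=O(d\Lambda)$, $E=O(d^2\Lambda)$, $P=O(d^5\Lambda^2)$ and $b=O(d^2\Lambda)$. Hence $\ell=\log(1/\zeta)=O(d^7\Lambda^3)$, and $\log(2H/\delta)=O(\ell)$. The costs are as follows.

- Step 2 is started at most $E(J+1)$ times.
- Each start makes $O(dJ\ell)$ outer proposals.
- Each outer proposal makes $O(d\ell)$ inner proposals.
- Each inner proposal requests $O(Jd\ell)$ answers.
- Each answer supplied by Lemma 1 takes $O(\omega\ell)$ steps.

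The product is $O(\omega\,d^{36}\Lambda^{16})$. This proves our two remaining theorems.

**Theorem 2 (Polar Factors Suffice for Smooth Objectives).** *Fix $\beta\in[1/\sqrt2,1)$, $\epsilon>0$ and $p\in(0,1)$. There is a coupled method with the following guarantee. For every objective satisfying (A1) and (A2), it stays in the ball $\|W\|_2\le R$, takes*
$$O\!\left(\frac{(mn)^{36}\,\Lambda^{16}}{1-\beta}\right)$$
*steps, and returns $W$ with $f(W)-f^\star\le\epsilon$ with probability at least $1-p$.*

**Theorem 3 (Momentum Threshold for Nonsmooth Objectives).** *Consider the objectives satisfying (A1).*

1. *If $1/(1-\beta)<\min(m,n)$, the worst-case expected error of coupled methods is bounded away from zero, uniformly in the number of steps.*
2. *If $1/(1-\beta)\ge2(m+n)+1$, then for every $\epsilon>0$ and $p\in(0,1)$, a coupled method attains error at most $\epsilon$ with probability at least $1-p$, in a finite number of steps independent of the objective.*
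3. *If $1/(1-\beta)\ge2mn+6$, the number of steps in part 2 can be taken as in Theorem 2.*

Part 1 is Theorem 1 after rescaling the objectives.

For a strongly convex objective whose unconstrained minimizer lies in the ball, we may take $G_{\max}=2\sqrt r\,LR$. The number of steps needed to reach a given relative distance from the minimizer is then polylogarithmic in the condition number. The algorithm achieves this with exact polar factors, so its adaptivity owes nothing to orthogonalization residuals. On smooth convex problems, the Orthogonalization–Adaptivity Paradox is therefore a property of NorMuon's particular statistic. On nonsmooth problems with a short window, the loss of information affects every coupled method.

Theorem 2 and part 3 of Theorem 3 use only that $\mathcal B$ is a symmetric convex body. They hold for the steepest-descent direction of the momentum in any norm, including coordinate signs and row normalization, with that norm's ball as the feasible set. Theorem 1 and Lemma 2 rely on the matrix structure.

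We have not determined whether a window of order $m+n$ already permits a polynomial bound, or where the threshold lies for very elongated matrices. Reducing the degree of the polynomial and allowing stochastic gradients are also left for future work.
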